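# The limits of greedy consensus under the multispecies coalescent model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy consensus estimates a species tree from the most frequent splits, or clades, on a sample of gene trees. We study its large-sample behavior under the multispecies coalescent, for binary species trees with positive edge lengths, one lineage per taxon, and error-free gene trees. We show that it always recovers the 2-clades of the species tree, and that for every topology there is an open set of edge lengths on which it recovers no other non-trivial split or clade.

We also answer the question of Allman, Degnan and Rhodes of whether the method can fail only in the anomaly zone. For splits this is so exactly when the species tree has no split with at least three taxa on each side. The answer is thus negative for every topology on 7 or more taxa, and for clades it is negative for every topology on 6 or more. Finally, we construct arbitrarily large species trees that match their unique most probable gene tree, yet on which greedy consensus recovers only the 2-clades and misses a fraction of the splits tending to 2/3.

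## 1. Introduction

Gene trees from different parts of a genome often disagree, and incomplete lineage sorting is one of the main reasons. Under the multispecies coalescent model of this process, two natural ways of letting gene trees vote on a species tree can be misleading.

The first is to choose the most frequent gene tree. For edge lengths in the *anomaly zone*, some gene tree is more probable than the one matching the species tree [DR06, Deg13]. The second is *greedy consensus*, which accepts splits or clades in order of frequency, skipping any that conflict with earlier choices. Edge lengths for which it converges to a wrong tree form the *too-greedy zone*. Degnan, DeGiorgio, Bryant and Rosenberg [DDBR09] showed that for clades this zone is nonempty for the 4-taxon caterpillar and for every topology on 5 or more taxa. In the positive direction, clades and splits of probability above 1/3 always lie on the species tree [ADR11, ADR18].

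Allman, Degnan and Rhodes [ADR18, Section 3] analyzed greedy split consensus completely for 5 taxa. They found that it fails only for the caterpillar, and then only within the anomaly zone, just as greedy clade consensus does for 4 taxa. They asked whether too-greedy zones lie inside anomaly zones for larger trees too. If they did, then given enough genes, greedy consensus would be safe whenever choosing the most frequent gene tree is.

In this work we determine how far these 5-taxon results extend. Throughout, species trees are binary, one lineage is sampled per taxon, and gene trees are observed without error.

After fixing notation in Section 2, we show in Section 3 that one positive result holds for any number of taxa: greedy consensus recovers every 2-clade of the species tree (Theorem 3.4). This explains its consistency on the 5-taxon balanced and pseudocaterpillar trees, which [ADR18] obtained from explicit formulas.

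In Section 4 we answer the question above for every topology (Theorem 4.5). For splits, the inclusion holds for at most 5 taxa and for the 6-taxon trees whose unrooted shape has three cherries, and fails for all others. For clades, it holds for at most 4 taxa and for the 5-taxon pseudocaterpillar, and fails for all others.

In Section 5 we show that the guarantee for 2-clades cannot be improved on any topology, since all other splits or clades can be lost at once (Theorem 5.2). Where [DDBR09] shows that greedy consensus can make an error, this gives the exact worst case. We then show that on an infinite family of topologies the worst case occurs outside the anomaly zone (Theorem 5.4). Two supporting lemmas are proved in Appendix A.

Combining very long and very short edges, as our constructions do, is a technique of [DR06] and [DDBR09]. What we add is a way to control first-order perturbations of such trees. It lets us prescribe which pairs of lineages greedy consensus joins, and we choose pairs that conflict with every larger clade.

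## 2. Notation

Let $\mathcal X$ be a set of $n$ taxa $a,b,c,\dots$, with sampled gene lineages $A,B,C,\dots$. A *species tree* $\sigma=(\psi,\lambda)$ consists of a rooted binary topology $\psi$ on $\mathcal X$ and lengths $\lambda$, in coalescent units, for its internal edges. Each edge is a population, and there is a population of infinite duration above the root. Within a population each pair of lineages merges at rate 1.

Our main results concern positive finite lengths. In constructions we also allow the *degenerate* lengths $0$ and $\infty$, still regarding $\psi$ as binary. Gene tree probabilities are polynomials in the $\exp(-\lambda_e)$, so they extend continuously to these values.

We write $Sp(\mathcal A)$ for the split $\mathcal A\,|\,\mathcal X\smallsetminus\mathcal A$, and denote small sets by juxtaposition. The probabilities that a gene tree has this split, or has the clade $\mathcal A$, are $\mathbb P(Sp(\mathcal A))$ and $\mathbb P(Cl(\mathcal A))$. A split or clade is *trivial* if it lies on every tree. It is *true* if it lies on $\psi$, and *false* otherwise. Two splits, or two clades, are *compatible* if some tree has both.

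There are two versions of each problem we consider. The *split version*, with $n\ge4$, uses splits and unrooted gene trees. The *clade version*, with $n\ge 3$, uses clades and rooted gene trees. Definitions stated for splits apply to clades as well.

*Greedy consensus* lists the non-trivial splits by decreasing probability, and accepts each one that is compatible with all those accepted before it. Ties may be broken in any way. By the law of large numbers, the same procedure applied to sample frequencies eventually returns one of these outputs, almost surely.

The *too-greedy zone* of $\psi$ is the set of $\lambda$ for which no way of breaking ties returns the species tree. A *mode* is a gene tree of maximal probability, and the *anomaly zone* is the set of $\lambda$ for which the gene tree matching $\psi$ is not a mode. We call $\lambda$ *deceptive* if it is too-greedy while the matching gene tree is the unique mode.

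The clade version for $\sigma$ is equivalent to the split version for $(\sigma{:}\infty,o)$, where $o$ is an added outgroup. Indeed, the lineage of $o$ merges last, and so marks the root of the gene tree on $\mathcal X$.

## 3. Basic observations

**Lemma 3.1.** *Edge lengths are too-greedy if and only if some false split is strictly more probable than every true split incompatible with it. The same holds for clades.*

*Proof.* If greedy consensus returns the species tree, each false split was rejected because of an incompatible true split of at least the same probability. Conversely, suppose each false split has such a true split, and break ties in favor of true splits. By induction down the list, exactly the true splits are accepted. ∎

Thus being too-greedy and being deceptive are both open conditions.

**Lemma 3.2.** *Let $\psi$ be obtained from $\psi'$ by replacing leaves with rooted binary trees. If $\psi'$ has possibly degenerate edge lengths that are too-greedy, or deceptive, then $\psi$ has a nonempty open set of positive finite edge lengths with the same property.*

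*Proof.* Give infinite length to the internal edges in and directly above the inserted subtrees. These subtrees then appear on the gene tree with probability 1, and the rest of the gene tree is distributed as on $\psi'$. The false split or clade of Lemma 3.1 lifts to one compatible with all the new true ones. So the property holds at these lengths, and hence near them. ∎

We use some known formulas for $N$ lineages entering the root population; see [ZDS11, Lemmas 4.2 and 6.2, Theorem 5.1]. A rooted tree $T$ has probability

$$P_N(T)=\frac{2^{N-1}}{N!}\prod_v\frac1{n_v-1},\tag{1}$$

where $n_v$ is the number of leaves below the internal node $v$. For $1\le j<N$, a given set of $j$ lineages forms a clade, or one side of a split, with probability

$$p_N(j)=\frac{2N}{j(j+1)\binom Nj},\qquad q_N(j)=\frac{2N}{\binom Nj}\left(\frac1{j(j+1)}+\frac1{(N-j)(N-j+1)}-\frac1{N(N-1)}\right),$$

respectively. The expression in parentheses is convex in $j$ and symmetric about $N/2$. Comparing binomial coefficients, and checking $j=N-1$ directly, gives

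$$p_N(2)>p_N(j)\ \ (3\le j\le N-1),\qquad q_N(2)>q_N(j)\ \ (3\le j\le N-3).\tag{2}$$

Each unrooted tree has probability $1/3$ when $N=4$, and $1/15$ when $N=5$. Conditioning on the first merger, a 6-leaf unrooted tree with $c$ cherries has probability $c/225$.

Our first-order expansions use two rules that follow directly from the model.

* If the edge above a 2-clade has length $x$, every probability is an affine function of $e^{-x}$.
* The derivative of a probability with respect to an edge length, at length $0$, is the sum over pairs of lineages entering that edge of the change caused by merging the pair.

We next show that 2-clades are always recovered. This needs a bound from exchangeability.

**Lemma 3.3.** *Suppose the distribution of a random unrooted tree is invariant under permutations of $h\ge2$ of its leaves. Then a non-trivial split with some of these $h$ leaves on each side has probability at most $1/(h-1)$.*

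*Proof.* Color the two sides red and blue, so that $i\le h/2$ of the $h$ leaves are red. Permuting these leaves gives $\binom hi$ colorings whose splits are equally probable.

Suppose two distinct colorings, with red subsets $R,R'$ of the $h$ leaves, give compatible splits. Since $R\smallsetminus R'$ and $R'\smallsetminus R$ are nonempty, either no leaf is red in both or no leaf is blue in both. In the first case $R\cap R'=\emptyset$ and $R$ is an entire side, so $i\ge2$. In the second, $i=h/2$ and $R\cap R'=\emptyset$, and an entire side has $h-i=i$ leaves, so again $i\ge 2$.

If $i=1$, a tree therefore displays at most one of the colorings, and the probability is at most $1/h$. If $i\ge2$ it displays at most $h/i$ of them, and the probability is at most
$$\frac{h/i}{\binom hi}=\frac1{\binom{h-1}{i-1}}\le\frac1{h-1}.$$
∎

**Theorem 3.4.** *Suppose $\{a,b\}$ is a clade of the species tree and the edge above it has positive length. Other lengths may be degenerate. Then $Sp(ab)$ is strictly more probable than every split incompatible with it, and the same holds for clades. Hence greedy consensus accepts it, however ties are broken.*

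The proof is a first-step analysis, in the spirit of the recursions for small splits in [ADR18, Appendix C].

*Proof.* By adding an outgroup, it is enough to treat splits. Condition on the number of mergers in each population, and process the populations in a fixed order with children before parents. The gene tree is then built in steps, each merging a uniformly chosen pair of lineages in a prescribed population. The lineages in that population are exchangeable for the rest of the process. Until $A$ or $B$ merges, the population of each step contains both or neither.

We prove the following by induction on $N\ge4$.

> $(*)$ At a stage with $N$ lineages, including the unmerged $A$ and $B$, any non-trivial split $S$ of these lineages that separates $A$ from $B$ has conditional probability at most that of $Sp(AB)$.

If $N=4$, the next merger determines the unrooted tree. If its population has two lineages, these are $A,B$ or the other two, and $Sp(AB)$ results. If it has three or four, all three trees are equally likely.

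Let $N\ge5$. A merger involving neither $A$ nor $B$ either makes $S$ impossible or leaves it non-trivial. Conditioned on such a merger, $(*)$ holds by induction. So we may assume the next population has $k$ lineages, including $A$ and $B$. If one side of $S$ consists of exactly two of these $k$ lineages, exchangeability gives equality in $(*)$. Assume this is not so.

Of the equally likely mergers involving $A$ or $B$, that of $A$ with $B$ gives $Sp(AB)$ probability 1 and $S$ probability 0. Exactly $k-2$ others leave $S$ possible, since each remaining lineage is on the same side as just one of $A,B$. After any of these, $S$ is still non-trivial and divides a set of $k-1$ exchangeable lineages. By Lemma 3.3 its probability is then at most $1/(k-2)$. These mergers together contribute no more to $S$ than the first does to $Sp(AB)$, which proves $(*)$.

The splits incompatible with $Sp(ab)$ are the non-trivial ones separating $a$ from $b$, so $(*)$ gives the weak inequality. With positive probability $A$ and $B$ merge on the edge above $\{a,b\}$, and then the two conditional probabilities are 1 and 0. The inequality is therefore strict. ∎

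## 4. Too-greedy zones and anomaly zones

### 4.1. Small deceptive species trees

**Proposition 4.1.** *In the split version, every 6-taxon topology with a 3-clade has deceptive edge lengths.*

*Proof.* Label the taxa so that $((a,b),c)$ is a subtree and the true splits are $Sp(ab)$, $Sp(abc)$, $Sp(ef)$. We start from the degenerate tree
$$(((a,b){:}x,c){:}y,\,d,e,f),\qquad X=e^{-x}=0.5,\quad Y=e^{-y}=0.97,$$
in which the other two internal edges have length 0.

Let $r_j$ be the probability that $j$ lineages from $\{a,b,c\}$ reach the root. Let $\rho$ be the probability that two do so and one of them is $C$ alone. Then
$$r_3=XY^3\approx0.45634,\qquad r_2=(1-X)Y+\tfrac32X(Y-Y^3)\approx0.52800,$$
$$r_1=1-r_2-r_3\approx0.01567,\qquad \rho=(1-X)Y+\tfrac12X(Y-Y^3)\approx0.49933.$$
Since $q_5(2)=1/5$, $q_6(2)=11/75$ and $q_6(3)=2/25$,
$$\mathbb P(Sp(cd))=\frac\rho5+\frac{11r_3}{75}>0.166,\qquad \mathbb P(Sp(abc))=r_1+\frac{r_2}5+\frac{2r_3}{25}<0.158.$$
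The only true split incompatible with $Sp(cd)$ is $Sp(abc)$, so these lengths are too-greedy.

Let $T_d,T_e,T_f$ be the gene trees having $Sp(ab)$ and $Sp(abc)$ together with $Sp(ef)$, $Sp(df)$, $Sp(de)$, respectively. They are equally probable, with
$$\mathbb P(T_d)\ge\frac{(1-X)(1-Y)}3+\frac\rho{15}+\frac{2r_3}{225}>0.042.$$
Any other tree with $Sp(abc)$ can arise only when $A$ and $B$ fail to merge on the edge above $\{a,b\}$. In that event it is as likely as $T_d$, by exchangeability, so overall it is strictly less likely. A tree without $Sp(abc)$ has at most one cherry within $\{a,b,c\}$, so its probability is at most $\rho/15+r_3/75<0.040$. Thus the modes are exactly $T_d,T_e,T_f$.

It remains to break the tie in favor of the matching tree $T_d$. At least one of $\{e,f\}$ and $\{a,b,c,d\}$ is a clade of $\psi$. Give the edge above one such clade a length $z>0$. Let $\mathcal E$ be the event that $E$ merges on this edge in the first case, or that $D$ does in the second.

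Outside $\mathcal E$, the lineages $D,E,F$ reach the root unmerged, and the three trees are equally likely. Given $\mathcal E$, the tree $T_d$ has positive probability, while $T_e$ and $T_f$ are impossible. So $T_d$ is the most probable of the three. For small $z$ all the other strict inequalities persist. ∎

**Proposition 4.2.** *In the clade version, both 5-taxon shapes with a 3-clade have deceptive edge lengths.*

*Proof.* First take $(((a,b){:}2t,c){:}0,(d,e){:}t)$. The false clade $abde$ is incompatible only with the true clade $abc$. At $t=0$ their probabilities are $p_5(4)=1/10$ and $p_5(3)=1/12$, so the lengths are too-greedy for small $t$.

By (1), the modes at $t=0$ are the trees with the same shape as $\psi$. For such a tree, collapsing the cherry inside its 3-clade gives a 4-leaf tree of probability $1/9$, and collapsing its other cherry gives one of probability $1/18$. Up to a common constant, the derivative in $t$ of its probability is therefore $2/9+1/18$ if it matches $\psi$, and at most $2/9$ otherwise. So for small $t>0$ the matching tree is the unique mode.

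Next take $((((a,b){:}x,c){:}y,d){:}z,e)$, with $X=e^{-x}$ and $Z=e^{-z}$. For large $z$, the modes at $X=y=0$ are the three equally likely trees
$$T_0=((((a,b),c),d),e),\quad T_1=(((a,b),(c,d)),e),\quad T_2=((((a,b),d),c),e).$$
Fix $\kappa>0$, put $y=\kappa X$, and let $X\to0$. The first-order rules give
$$\begin{aligned}
\mathbb P(Cl(cd))-\mathbb P(Cl(abc))&=(u-\kappa)X+O(X^2),\\
\mathbb P(T_0)-\mathbb P(T_1)&=\big(\kappa(1-\tfrac23Z)-v\big)X+O(X^2),\\
\mathbb P(T_0)-\mathbb P(T_2)&=\kappa(1-\tfrac23Z)X+O(X^2).
\end{aligned}$$
Here $u$ and $v$ are the values of $\mathbb P(Cl(cd))-\mathbb P(Cl(abc))$ and $\mathbb P(T_1)-\mathbb P(T_0)$ at $x=y=0$, when four lineages enter the edge of length $z$.

If one lineage leaves that edge, both conditional differences are $1/18$. If two leave, the first is still $1/18$. The second is then $1/54$, because the two lineages must merge with each other before either merges with $E$. Two lineages leave with probability $\frac95Z+O(Z^3)$, and more with probability $O(Z^3)$. Hence
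$$u=\tfrac1{18}+O(Z^3),\qquad v=\tfrac1{18}\left(1-\tfrac65Z\right)+O(Z^3).$$
For large finite $z$ we can choose $\kappa$ with $0<v/(1-\frac23Z)<\kappa<u$. All three differences are then positive for small $X>0$. Since $cd$ conflicts with no true clade except $abc$, these lengths are deceptive. ∎

### 4.2. Classification of topologies

For the positive direction we need one inequality, proved in Appendix A.

**Lemma 4.3.** *Let $\psi=((((a,b),(c,d)),e),f)$, with possibly degenerate lengths. Let $T_0$ and $T_1$ be the unrooted gene trees having $Sp(ab)$ and $Sp(cd)$ together with $Sp(ef)$ and $Sp(cde)$, respectively. Then*
$$\mathbb P(Sp(cde))-\mathbb P(Sp(ef))\le\mathbb P(T_1)-\mathbb P(T_0).$$

**Proposition 4.4.** *Suppose $\psi$ has no split with at least three taxa on each side. Then in the split version, all too-greedy lengths in $(0,\infty]$ lie in the anomaly zone.*

*Proof.* Every binary tree has a split with at least $n/3$ taxa on each side. So either $n\le5$, or $n=6$ and the unrooted tree has three cherries.

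At too-greedy lengths, Lemma 3.1 gives a false split $S$ more probable than all true splits incompatible with it. By Theorem 3.4, $S$ is compatible with the split of every 2-clade. Since $S$ is false, some non-trivial true split does not come from a 2-clade. Among the trees under consideration, this leaves only the 5-taxon caterpillar and the tree of Lemma 4.3. The former is equivalent to the latter with an infinite edge above $\{c,d\}$, so we need only treat the latter.

Then $S$ is $Sp(cde)$ or $Sp(abe)$, and by relabeling we may assume the first. It is more probable than $Sp(ef)$, so by Lemma 4.3 the tree $T_1$ is more probable than the matching tree $T_0$. ∎

Together these results answer the question of [ADR18].

**Theorem 4.5.** *Let $\psi$ be a rooted binary topology on $n$ taxa.*

1. *In the split version, the too-greedy zone of $\psi$ lies inside its anomaly zone if and only if $\psi$ has no split with at least three taxa on each side. That is, either $n\le5$, or $n=6$ and the unrooted tree has three cherries.*
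2. *In the clade version, the inclusion holds if and only if $\psi$ has no clade of size $j$ with $3\le j\le n-2$. That is, either $n\le4$, or $\psi$ is the 5-taxon pseudocaterpillar $(((a,b),(c,d)),e)$.*

*Whenever the inclusion fails, there is a nonempty open set of deceptive edge lengths.*

*Proof.* The inclusions follow from Proposition 4.4, applied in the clade version to $(\sigma{:}\infty,o)$.

Suppose $\psi$ has a split with at least three taxa on each side. Choose a clade $\mathcal V$ that is maximal subject to containing at least three taxa and omitting at least three. Its parent clade omits at most two taxa, so $\mathcal X\smallsetminus\mathcal V$ is a disjoint union of at most three clades. Replacing clades by their children as needed, we can write each of $\mathcal V$ and $\mathcal X\smallsetminus\mathcal V$ as a disjoint union of exactly three clades. Collapsing these six clades to leaves gives a 6-taxon topology with a 3-clade. Proposition 4.1 and Lemma 3.2 now apply.

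In the clade version, choose $\mathcal V$ maximal subject to containing at least three taxa and omitting at least two. The same argument reduces to Proposition 4.2. ∎

## 5. The worst case for greedy consensus

### 5.1. Losing everything except the 2-clades

We treat both versions together, writing $\pi_N$ for $p_N$ or $q_N$ as appropriate.

The *units* of $\psi$ are its 2-clades and the taxa lying in no 2-clade. Let $N$ be their number, and assume for now that $N\ge4$ in the clade version and $N\ge5$ in the split version.

Collapsing the units gives a rooted binary tree with $N$ leaves. We call its 2-clades the *sibling pairs*. Each has at least one unit that is a 2-clade of $\psi$, so we can write them as $\{L_i,H_i\}$, $1\le i\le s$, with $H_i$ a 2-clade. If a child of the root is a unit, call it $O$. The units $L_i$, $H_i$ and $O$ are *marked*.

To each marked unit we attach a parameter that controls one edge:

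* $t(H_i)=e^{-x}$, where $x$ is the length of the edge above $H_i$;
* $t(L_i)$ is the length of the edge above $L_i\cup H_i$;
* $t(O)$ is the length of the edge above $\mathcal X\smallsetminus O$.

These edges are distinct. Every other internal edge gets length $\infty$ if it lies directly above a 2-clade, and length $0$ otherwise. At $t=0$, one lineage from each unit enters the root population. We identify a pair of units with the clade or split determined by their union.

**Lemma 5.1.** *List the units so that the unmarked ones come first and each $L_i$ precedes $H_i$. Cut the list into consecutive pairs, leaving the last unit alone if $N$ is odd, and suppose none of these is a sibling pair. If the $j$th unit is marked, give it the parameter $\tau K^j$.*

*Then for $K$ sufficiently large and all sufficiently small $\tau>0$, greedy consensus accepts these pairs, up to a permutation of the unmarked units. This holds however ties are broken, and persists under small changes of all the $\exp(-\lambda_e)$.*

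*Proof.* At $t=0$ the 2-clades have probability 1, and all pairs of units have probability $\pi_N(2)$. By (2), every other non-trivial split or clade is less probable. So for small $t$ greedy consensus accepts the 2-clades and then examines the pairs. Two distinct pairs are compatible exactly when they are disjoint. It therefore repeatedly accepts the most probable pair of units not yet paired.

Put
$$\alpha=\pi_{N+1}(2)-\pi_{N+1}(3),\qquad\gamma=\pi_{N-1}(2),\qquad\beta=1-(N-3)\gamma.$$
By (2), $\alpha>0$. Among $N-1$ lineages, the $N-2$ pairs containing a given one are mutually incompatible. So $0<\gamma\le1/(N-2)$, and $\beta>0$.

We compute the derivatives at $t=0$ of the probability of a pair $\{U,V\}$, omitting terms that do not depend on the pair.

* For $t(H_i)$ the derivative is $\pi_{N+1}(3)$ if the pair contains $H_i$, and $\pi_{N+1}(2)$ otherwise.
* For $t(L_i)$ it is $1$, $0$ or $\gamma$, according as the pair shares two, one or no units with $\{L_i,H_i\}$.
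* For $t(O)$ it is $\gamma\binom{N-2}2$ if the pair contains $O$, and $1+\gamma\binom{N-3}2$ otherwise.

Define weights
$$W(H_i)=\alpha\,t(H_i)+\gamma\,t(L_i),\qquad W(L_i)=\gamma\,t(L_i),\qquad W(O)=\beta\,t(O),$$
with $W=0$ on unmarked units. To first order, the probability of $\{U,V\}$ is a term common to all pairs minus a *cost*. The cost is $W(U)+W(V)$, reduced by $(1+\gamma)t(L_i)$ if the pair is $\{L_i,H_i\}$.

For large $K$, the weights of the marked units increase strictly along the list. Moreover, if $H_i$ is in position $j$, the cost of $\{L_i,H_i\}$ is at least $\tau(\alpha K^j-K^{j-1})$. For large $K$ this exceeds $4\tau K^{j-1}$, which bounds the cost of any pair of units preceding $H_i$.

While two unmarked units remain, the cheapest available pairs are exactly those of unmarked units. After that, suppose the pairing has followed the list so far, and let $U,V$ be the first two unpaired units. They are not a sibling pair, so any available sibling pair has its $H_i$ after both of them, and costs more. Any other available pair has a larger sum of weights. Thus $\{U,V\}$ is the unique cheapest pair.

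These comparisons are strict and of order $\tau$, so for small $\tau$ they outweigh the $O(\tau^2)$ errors. The conclusion rests on finitely many strict inequalities, and hence persists under small perturbations. ∎

**Theorem 5.2.** *Let $\psi$ be any rooted binary topology. In either version, there is a nonempty open set of positive finite edge lengths for which the only true non-trivial splits, or clades, accepted by greedy consensus are those given by the 2-clades of $\psi$. This holds however ties are broken.*

*Proof.* Suppose first that $N$ is in the range assumed above. After the unmarked units, list the marked ones as follows.

| Number of unmarked units | Order of marked units |
|---|---|
| odd | $L_1,H_1,\dots,L_s,H_s$, then $O$ if it exists |
| even, and $O$ exists | $O,L_1,H_1,\dots,L_s,H_s$ |
| even, and $O$ does not exist | $L_1,\ L_2,H_2,\dots,L_s,H_s,\ H_1$ |

In the last case both children of the root contain sibling pairs, so $s\ge2$.

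Lemma 5.1 applies to each list. For every $i<s$, some accepted pair joins a unit of $\{L_i,H_i\}$ to a unit of $\{L_{i+1},H_{i+1}\}$. If $O$ exists, an accepted pair joins it to a unit of a sibling pair.

Any true non-trivial split or clade that does not come from a 2-clade is given by a clade $\mathcal V\ne\mathcal X$ containing at least two units. In the split version, $\mathcal V$ also omits at least two units. A pair with exactly one unit in $\mathcal V$ is thus incompatible with it.

Suppose $\mathcal V$ is accepted. It contains some sibling pair, and it contains both units of any sibling pair it meets. Following the accepted pairs, we see that $\mathcal V$ contains every sibling pair, and also $O$ if it exists. But $\mathcal V$ lies within one child of the root, while the other child either is $O$ or contains a sibling pair. This is a contradiction. The last statement of Lemma 5.1 gives an open set of positive finite lengths with the same behavior.

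It remains to treat small $N$. There is nothing to lose if $N\le2$ for clades or $N\le3$ for splits. If $N=3$ for clades or $N=4$ for splits, exactly one true non-trivial clade or split does not come from a 2-clade. By Theorem 3.4 it is then enough that the too-greedy zone be nonempty.

If the tree of units is a caterpillar, Lemma 3.2 reduces this to the 4-taxon caterpillar for clades [DDBR09], or the 5-taxon caterpillar for splits [ADR18, Proposition 3.5]. Otherwise the tree of units is balanced with four leaves. Both children of the root then have at least three taxa, and Theorem 4.5 applies. ∎

With Theorem 3.4, this shows that on a topology with $n\ge5$ taxa and $c$ 2-clades, the largest number of false splits greedy consensus can return is exactly $n-3-c$. For a caterpillar, all splits but one can be wrong.

### 5.2. The worst case outside the anomaly zone

A rooted binary tree is *fully balanced* if all its leaves have the same depth. The next lemma is a special case of the description of the most probable tree shapes due to Harding [Har71] and Hammersley and Grimmett [HG74]. Since we need uniqueness, Appendix A includes a proof.

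**Lemma 5.3.** *If $N$ is a power of 2, the trees maximizing $P_N(T)$ are exactly the fully balanced ones.*

**Theorem 5.4.** *Let $m\ge2$ be a power of 2. Let $\psi$ be the topology on $3m$ taxa obtained from the fully balanced tree with $m$ leaves by replacing each leaf with a 3-taxon tree. In the clade version, there is a nonempty open set of positive finite edge lengths for which*

1. *the matching gene tree is the unique mode, and*
2. *greedy consensus recovers the $m$ 2-clades and misses all the other $2m-2$ non-trivial clades.*

*The same holds in the split version for the topology $(\psi,o)$ on $3m+1$ taxa.*

The idea is that the parameters $t(H_i)$ steer greedy consensus at first order. By symmetry, however, they have no first-order effect on the choice among fully balanced gene trees.

*Proof.* There are $N=2m$ units, all marked, and the sibling pairs are the 3-taxon subtrees $L_i\cup H_i$. Use the lengths of Lemma 5.1 for the third list in the proof of Theorem 5.2. All edges above larger clades have length 0. So the gene tree distribution does not yet depend on how the $m$ subtrees are arranged in $\psi$.

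At $t=0$, the modes are the fully balanced trees $T$ on the $N$ units, by Lemma 5.3. For such a tree, the derivative of $\mathbb P(T)$ in $t(H_i)$ is $P_{N+1}(T^+)-P_N(T)$, where $T^+$ is obtained by splitting the leaf $H_i$ in two. The shape of $T^+$ does not depend on $T$, so neither does this derivative.

The derivative in $t(L_i)$ is $\delta-P_N(T)$ if $\{L_i,H_i\}$ is a cherry of $T$, and $-P_N(T)$ otherwise. Here $\delta>0$ is the probability of a fully balanced tree with one cherry collapsed, which is also independent of $T$. So for small $\tau$, every mode lies in the set $\mathcal B$ of fully balanced trees on the units that have every $L_i\cup H_i$ as a clade.

We claim that distinct $T,T'\in\mathcal B$ have probabilities that differ as functions of the $2m$ parameters. There are $i,j$ for which the most recent common ancestor of $H_i$ and $H_j$ is at different levels in $T$ and $T'$. Set $t(H_i)=t(H_j)=1$ and all other parameters to 0, so that (1) applies with $N+2$ lineages.

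Consider a level below the root whose nodes each have $r$ units beneath them. If $H_i$ and $H_j$ lie beneath different nodes, those two nodes contribute $1/r^2$ to the product in (1). If they lie beneath the same node, that node and one other contribute $1/((r+1)(r-1))$, which is larger. The remaining factors at this level agree. So the probability strictly increases as the common ancestor moves down, proving the claim.

The probabilities are analytic in the parameters. An arbitrarily small perturbation therefore gives all trees in $\mathcal B$ different probabilities, while keeping the strict inequalities already obtained. There is then a unique mode $T^*\in\mathcal B$.

Now arrange the $m$ subtrees of the species tree as in $T^*$, and give the edges of length 0 small positive lengths. The result is a relabeling of $\psi$ whose unique mode is the matching tree. Greedy consensus still accepts the prescribed pairs. By the argument for Theorem 5.2, which applies to any arrangement of the subtrees, these pairs conflict with all true non-trivial clades other than the 2-clades.

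All conditions used are strict inequalities. So they hold on an open set, and they carry over to the split version on $(\sigma{:}z,o)$ for large finite $z$. ∎

The fraction of splits missed in Theorem 5.4 is $(2m-2)/(3m-2)$. By Theorem 3.4 this is the largest possible for these topologies. We do not know whether other topologies allow a limiting fraction above $2/3$ outside the anomaly zone. The constructions of this section use very short edges, and we make no claim about the size of the open sets they produce.

## Appendix A. Additional proofs

*Proof of Lemma 4.3.* Let $\mathcal E_0$ be the event that the gene tree has $Sp(ef)$ but is not $T_0$. Let $\mathcal E_1$ be the event that it has $Sp(cde)$ but is not $T_1$. We must show $\mathbb P(\mathcal E_1)\le\mathbb P(\mathcal E_0)$.

Condition on the partition of $\{a,b,c,d\}$ given by the lineages that reach the parent of $e$. These lineages and $E$ are exchangeable from then on. A block meeting both $\{a,b\}$ and $\{c,d\}$ rules out $Sp(cde)$. The partition $ab|cd$ also rules out $\mathcal E_1$. Three partitions remain.

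For $a|b|cd$, write $G$ for the merged lineage, and describe a 5-leaf tree by its two cherries. Then $\mathcal E_1$ consists of $\{GE,AF\}$ and $\{GE,BF\}$. Exchanging $E$ with $A$ in the first, and with $B$ in the second, gives the two trees of $\mathcal E_0$. So the probabilities are equal.

For $ab|c|d$, again write $G$ for the merged lineage. Then $\mathcal E_1$ consists of $\{GF,CE\}$ and $\{GF,DE\}$. Exchanging $G$ and $E$ gives $\mathcal E_0$, so the probabilities are again equal.

For $a|b|c|d$, root each gene tree at $F$, obtaining a rooted tree on five exchangeable lineages. Its probability depends only on its shape. Let $u,v,w$ be the probabilities of a given caterpillar, pseudocaterpillar, and tree with root subtrees of sizes 3 and 2. Counting trees gives
$$\mathbb P(\mathcal E_0)=12u+2v,\qquad\mathbb P(\mathcal E_1)=6u+2w.$$
It suffices to show $w\le3u$, and we may further condition on the number of mergers among these five lineages below the root.

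If there are none, then $u=w=2/225$. Otherwise the first merger is uniform on 10 pairs, so $u=u'/10$ and $w=(u'+w')/10$. Here $u'$ and $w'$ are the probabilities that the remaining four lineages, rooted at $F$, form a given caterpillar and a given balanced tree. We have $u'=w'=1/15$ if no further merger occurs below the root, and $u'=1/18$, $w'=1/9$ otherwise. In each case $w\le3u$. ∎

*Proof of Lemma 5.3.* Let $n_1\le\dots\le n_{N-1}$ be the numbers of leaves below the internal nodes of $T$, and let $n_j^*$ be the corresponding numbers for a fully balanced tree. The first $j$ nodes, together with all leaves, form a forest of $N-j$ binary trees. If $d_\ell$ is the depth of leaf $\ell$ in this forest, then
$$\sum_\ell d_\ell=n_1+\dots+n_j,\qquad\sum_\ell2^{-d_\ell}=N-j.$$

For the fully balanced tree, all these depths lie in $\{d,d+1\}$ for some $d$. The line through $(d,2^{-d})$ and $(d+1,2^{-d-1})$ has negative slope, and lies on or below $2^{-x}$ at every integer $x$. Summing over leaves gives
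$$D_j=\sum_{i\le j}(n_i-n_i^*)\ge0.$$
By strict convexity of $2^{-x}$, we have $D_{N-1}>0$ unless $T$ is fully balanced.

Concavity of the logarithm and summation by parts now give
$$\sum_j\log\frac{n_j-1}{n_j^*-1}\ \ge\ \sum_j\frac{n_j-n_j^*}{n_j-1}\ \ge\ \frac{D_{N-1}}{N-1}.$$
The lemma follows from (1). ∎
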